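# The Square-Root Threshold for Dynamic Group Steiner Tree

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Group Steiner Tree Problem (GSTP) asks for a lightest tree that meets each of $g$ groups of vertices. We determine, up to a factor $g^{o(1)}$ and under a hypothesis on near-neighbor search, how well it can be approximated with fast updates when vertices join and leave the groups. Consider a fixed undirected graph with $n$ vertices and polynomially bounded positive integer weights. For every fixed $\epsilon>0$, after randomized preprocessing, our algorithm LiveGST maintains an $O(\sqrt g\log^{3/2}g)$ approximation of the optimum weight in $O((ng)^\epsilon)$ amortized time per update, however large the groups are. It reports a solution on request. Conversely, for any fixed $\delta>0$, ratio $g^{1/2-\delta}$ at this speed would give constant-factor near-neighbor search in high-dimensional Hamming space in almost linear total time, which hashing methods cannot achieve. We also treat two other kinds of update. Inserting or deleting a whole group admits ratio $O(\log^3 g)$, in expected amortized time $O((ng)^\epsilon)$ per member. Changing edge weights admits no polynomial ratio at this speed, assuming the Online Matrix-Vector conjecture.

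## 1 INTRODUCTION

An instance of GSTP consists of a graph with $n$ vertices and $m$ weighted edges, together with $g$ vertex sets called groups. A solution is a tree that touches every group, and its weight is to be minimized.

**Application Scenarios.** In many uses of GSTP, the query stays open while the groups change.

*Facility Search.* On a road network, a group holds the junctions that offer one type of facility. Facilities open, close and move much more often than roads change.

*Team Formation and Keyword Search.* A group holds the available experts with some skill, or the entities that match some keyword. It may have millions of members, while a typical change concerns one of them.

**Motivation.** Yang, Chen, He and Cheng [28] showed that an $O(\sqrt g)$ approximation, based on 2-stars, can run as fast in practice as index-free methods with a linear ratio. They proposed two next steps: small indices that can be updated, and deeper stars that improve the ratio.

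For a static query, much better ratios are now known. Polynomial time suffices for $O(\log^2 g)$ [8, 20], and the exponent 2 is conditionally optimal [21]. These algorithms solve the instance afresh after a change. Dynamic Steiner tree algorithms [26] cover singleton groups only. Dynamic set cover algorithms [19] cover star graphs only, and their update time is proportional to the largest group.

This leaves a basic question. *What ratio can be maintained if an update has no time to read even one group?*

**Our Work.** The answer is $\sqrt g$, up to lower-order factors and conditionally on the hardness of near-neighbor search. Thus the two steps proposed in [28] can be combined as far as the exponent of that paper, and no further. Our contributions are as follows.

- LiveGST handles single-vertex changes to groups with ratio $O(k^2\sqrt g\log^{3/2}g)$ and amortized time $\tilde O((ng)^{5/k})$, for any integer $k\ge1$ (Theorem 1). Constant $k$ gives a ratio that depends only on $g$. Logarithmic $k$ gives polylogarithmic update time.
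- Under a hypothesis on near-neighbor search, ratio $g^{1/2-\delta}$ requires time $n^{\Omega(1)}$ per update, given almost linear preprocessing. This holds on unweighted stars, and even if any polynomial dependence on $g$ is allowed (Theorem 3).
- If groups arrive and leave whole, the same tools give ratio $O(k^2\log^3g)$ (Theorem 2). A short reduction shows that edge updates are harder than both (Theorem 4).

**Table 1: Ratios and running times.** Dynamic times are amortized per update.

| Setting | Result | Time | Approx. ratio |
|---|---|---|---|
| Static | MonoGST+ [28] | $O(n(m+(n+g)g+n\log n))$ | $O(\sqrt g)$ |
| Static | Belgi–Nutov [8] | polynomial | $O(\log^2g)$ |
| Terminal updates | Theorem 1 | $\tilde O((ng)^{5/k})$ | $O(k^2\sqrt g\log^{3/2}g)$ |
| Terminal updates | Theorem 3 (conditional) | $g^{O(1)}n^{o(1)}$ | not $g^{1/2-\delta}$ |
| Updates of a group $K$ | Theorem 2 | $\tilde O(\lvert K\rvert n^{5/k})$ expected | $O(k^2\log^3g)$ |
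| Edge updates | Theorem 4 (conditional) | $O((ng)^{1/3-\epsilon})$ | no polynomial ratio |

## 2 PRELIMINARIES

### 2.1 Notation

The graph $G=\langle V,E,w\rangle$ is undirected and connected, with $n\ge2$ and integer weights in $[1,W]$. We write $\mathrm{dist}$ for its distances and $B(v,r)=\{u:\mathrm{dist}(v,u)\le r\}$.

The groups are $K_1,\dots,K_g$. A *terminal* is a pair $(i,v)$ with $v\in K_i$. A Group Steiner Tree (GST) is a tree meeting every nonempty group, and OPT is the least weight of a GST.

The symbol $\log$ denotes the binary logarithm. The notation $\tilde O$ hides factors polynomial in $k$ and $\log(ngW)$, where $g$ is the largest number of groups ever present.

### 2.2 Update Model

The graph is preprocessed once, and the query starts empty.

- A *terminal update* inserts or deletes one terminal. Here the number $g\ge2$ of group names is fixed in advance.
- A *group update* inserts a nonempty group, given as a list, or deletes one. Here the ratio refers to the current number $g$ of groups.

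A data structure has ratio $\alpha$ if after each update it outputs a number $A$ with $\mathrm{OPT}\le A\le\alpha\cdot\mathrm{OPT}$.

Our structures also support a *report*. This returns a list of stored shortest paths, named by their endpoints, of total length at most $A$. Their union is connected and meets every nonempty group. It can be expanded into a GST in $\tilde O(1)$ time per edge of these paths. Reports are separate from updates because one update can force the whole tree to move to a distant part of $G$.

If one vertex lies in all nonempty groups, then $\mathrm{OPT}=0$. A heap of per-vertex counters detects this case, so we assume $\mathrm{OPT}\ge1$ below.

### 2.3 Distance Sketches

Fix an order of $V$ and an integer $\Gamma$. Let $\mathrm{First}(X)$ be the $\Gamma$ earliest vertices of $X$, or all of $X$ if it has fewer. The *sketch* of $v$ is $\bigcup_r\mathrm{First}(B(v,r))$.

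**Lemma 1 (Cohen [13]).** *For a uniformly random order, each sketch has expected size $O(\Gamma\log n)$. All sketches, with distances, can be computed in expected time $\tilde O(\Gamma m)$.*

The computation runs a pruned Dijkstra search from each vertex in order. If $u$ is in the sketch of $v$, then it is in the sketch of every vertex on a shortest $v$–$u$ path. One next-hop pointer per entry therefore stores all these paths.

## 3 AN INDEX OF DEEP STARS

### 3.1 Basic Idea

For each guess $L$ of the optimum, we cover $G$ by *cells* of radius $O(kL)$. Inside a cell, we arrange candidate stars of depth $H$, in the sense of [22], into one tree. A vertex may have several leaves in this tree, but only a few. The index depends on $G$ alone.

### 3.2 Index Design

Let $\Gamma=\lceil5n^{2/k}\ln n\rceil$ and $J=\lceil54\ln n\rceil$. A *scale* is a power of two $L$ with $1\le L\le L_{\max}$, where $L_{\max}$ is the least power of two that is at least $nW$.

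**Cells.** Draw a random order of $V$. The cell $(L,z)$, with *hub* $z$, consists of the vertices $v$ for which

$$z\in\bigcup_{t=0}^{k-1}\mathrm{First}\big(B(v,(2t+1)L)\big).$$

Each vertex lies in at most $k\Gamma$ cells per scale, and is within distance $2kL$ of their hubs.

**Trials.** Perform $J$ independent trials. Each trial draws a new random order. For every $r=2^i\le L_{\max}$ with $i\in\mathbb Z$, it also draws $t$ uniformly from $\{0,\dots,k-1\}$ and sets $\rho_r=(2k+2t+1)r$. Define

$$Z_r(v)=\{u\in B(v,\rho_r+r): u\text{ is no later than the earliest vertex of }B(v,\rho_r-r)\}.$$

If $4kr<1$, then $Z_r(v)=\{v\}$ for every $t$, so only finitely many draws matter. The trial *keeps* $v$ if $\prod_r|Z_r(v)|\le n^{2/k}$.

The set $Z_r(v)$ is an initial segment of a ball. The sketch of $v$ either reveals it or shows that it has more than $\Gamma$ elements, in which case $v$ is not kept. By Lemma 1, the index takes expected time $\tilde O(mn^{2/k})$ and expected space $\tilde O(n^{1+2/k})$.

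**Star Trees.** Fix a cell $(L,z)$ and a depth $H\ge1$, and put $r_j=2L/2^j$. A *leaf of $v$*, for a vertex $v$ of the cell, is a tuple $(e,z_1,\dots,z_H)$ such that trial $e$ keeps $v$ and has $z_j\in Z_{r_j}(v)$ for all $j$. A vertex has at most $P=Jn^{2/k}$ leaves.

The *star tree* consists of a root and all prefixes $(e,z_1,\dots,z_j)$ of leaves, for $1\le j\le H$. Such a prefix $a$ has depth $j$ and *quota* $q(a)=2^{H-j}$. A *subtree* $S$ always contains the root, and $q(S)$ is the total quota of its other nodes. Nodes are created only when needed, and each remembers one vertex that has a leaf below it.

### 3.3 Index Analysis

**Lemma 2.** *With probability at least $1-1/n$, both of the following hold.*

*(a) For every scale $L$ and vertex $x$, some cell of scale $L$ contains $B(x,L)$.*

*(b) Every vertex is kept by at least $J/3$ trials.*

*Proof.* (a) Some $t\in\{0,\dots,k-1\}$ satisfies $|B(x,(2t+2)L)|\le n^{1/k}|B(x,2tL)|$. Let $z$ be the earliest vertex of the inner ball. It fails to be among the first $\Gamma$ vertices of the outer ball with probability at most $(1-n^{-1/k})^\Gamma\le n^{-5}$.

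For $v\in B(x,L)$, the ball $B(v,(2t+1)L)$ lies between these two balls. So, barring that failure, $v$ belongs to the cell $(L,z)$. There are at most $n^3$ pairs of concentric balls, and thus (a) fails with probability at most $n^{-2}$.

(b) Fix $v$, $r$ and $\rho_r$, and let $n_\pm=|B(v,\rho_r\pm r)|$. Over the random order,

$$\mathbb E|Z_r(v)|=1+\frac{n_+-n_-}{n_-+1}\le\frac{n_+}{n_-}.$$

Applying Jensen's inequality and averaging over $t$ gives

$$\mathbb E\ln|Z_r(v)|\le\frac1k\ln\frac{|B(v,4kr)|}{|B(v,2kr)|}.$$

The sum over $r$ telescopes to at most $(\ln n)/k$. By Markov's inequality, a trial keeps $v$ with probability at least $1/2$. By Hoeffding's inequality, fewer than $J/3$ trials keep it with probability at most $e^{-J/18}\le n^{-3}$. The total failure probability is at most $2n^{-2}\le1/n$. □

From now on we assume (a) and (b). They do not involve the groups, so our guarantees also hold for updates chosen adaptively.

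**Lemma 3.** *Let $T^*$ be a tree of weight at most $L$ contained in a cell of scale $L$. Let $v_1,\dots,v_d$ be vertices of $T^*$, with repetitions allowed. Then the star tree has a subtree $S$ with $q(S)\le H2^H$ that contains a leaf of $v_i$ for at least $d/3$ indices $i$.*

*Proof.* By (b), some trial $e$ keeps $v_i$ for at least $d/3$ indices. Consider only these vertices. Place each at the time of its first visit in a walk around $T^*$. These times lie in $[0,2L)$.

For $1\le j\le H$, split $[0,2L)$ into $2^j$ half-open intervals of length $r=r_j$. In each occupied interval $I$, pick one vertex $x$, and let $z(I)$ be the earliest vertex of $B(x,\rho_r)$ in trial $e$. Every $v$ placed in $I$ has $\mathrm{dist}(v,x)\le r$, so

$$B(v,\rho_r-r)\subseteq B(x,\rho_r)\subseteq B(v,\rho_r+r).$$

Hence $z(I)\in Z_r(v)$. If $I_1\supset\dots\supset I_H$ are the intervals containing $v$, then $(e,z(I_1),\dots,z(I_H))$ is a leaf of $v$. Its prefix of depth $j$ is determined by $I_j$. These leaves therefore span at most $2^j$ nodes of depth $j$, each of quota $2^{H-j}$. □

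**Lemma 4.** *Let $\tau=24kL/2^H$. If $d$ vertices of a cell each have a leaf in a subtree $S$, then they can be connected to the hub by $O(q(S)+d)$ stored paths of total length at most $\tau(q(S)+d)$.*

*Proof.* Write $z_0$ for the hub. For a leaf $(e,z_1,\dots,z_H)$ of $v$, we have $\mathrm{dist}(v,z_j)\le8kL/2^j$ for $0\le j\le H$, and these paths are stored.

For each node $a\in S$ of depth $j\ge1$, join $z_{j-1}$ to $z_j$ through the vertex that $a$ remembers. This costs at most $24kL/2^j=\tau q(a)$. Then join each of the $d$ vertices to the last entry of its leaf, at cost at most $\tau$. □

## 4 LiveGST: TERMINAL UPDATES

### 4.1 Basic Idea

A greedy algorithm pays more per group as fewer groups remain. Its late choices depend on exactly which groups are left, so a few updates can invalidate them.

LiveGST uses a single price per group, roughly $L/\sqrt g$. It serves the groups it can afford at this price and drops the others. It also keeps a certificate that *no tree of weight $L$ meets more than about $\sqrt g$ dropped groups*. If $\mathrm{OPT}\le L$, few groups are dropped, and each can have its own path to the hub.

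The certificate has two useful properties. First, it survives deletions, so a dropped group never needs to be reconsidered. Second, certificates for separate sets of terminals add up. We can therefore handle insertions by dividing the terminals among a few independent *blocks*, each of which sees only deletions. The terminals of one group may lie in different blocks.

### 4.2 Blocks

Fix a cell and a depth $H$. A block is built on a nonempty set $X$ of terminals whose vertices lie in the cell. Let $g_X$ be the number of groups occurring in $X$, and let $T$ be the subtree spanned by the leaves of its vertices. Both are fixed when the block is built.

The *leaves of group $i$* are the leaves of those $v$ for which $(i,v)$ is still in the block. A *cut for $i$* is a set of non-root nodes of $T$ meeting every path from the root to a leaf of $i$. If the group has no leaves left, the empty set is a cut.

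Each non-root node has a counter $\nu(a)$ and a capacity

$$x(a)=2^{\lfloor\nu(a)/q(a)\rfloor}.$$

We write $x(F)=\sum_{a\in F}x(a)$.

**Algorithm 1: Block**

```
Build(X):
 1  R ← max{1, ⌈log q(T)⌉};  Θ ← 2^R
 2  ν(a) ← 0 for all nodes a;  mark all groups of X alive
 3  Repair()

Delete(i, v):
 4  remove (i, v) from the block;  Repair()

Repair():
 5  while some alive group i has a cut F with x(F) < Θ do
 6      ν(a) ← ν(a) + 1 for all a ∈ F          // one charge to i
 7      if i has been charged R times then drop i permanently
 8      if the number of charges so far is a multiple of g_X then Θ ← 2Θ
```

**Running Example.** Let $H=1$, with two leaves $a$ and $b$. Groups 1–5 have a terminal at $a$, and groups 2 and 6 have one at $b$. Then $R=1$ and $\Theta=2$.

Charging group 1 drops it and raises $x(a)$ to 2, which keeps groups 2–5 alive. Charging group 6 drops it and raises $x(b)$ to 2. If group 2 now loses its terminal at $a$, its minimum cut becomes $\{b\}$, and it stays alive.

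**Lemma 5.** *After every operation, the following hold.*

*(a) $\sum_aq(a)x(a)\le3g_X\Theta$.*

*(b) For every subtree $S$ of the star tree, at most $2q(S)$ dropped groups have a leaf in $S$.*

*Proof.* (a) Suppose $x(a)=2^h$. Then $a$ took part in $q(a)$ charges at each of the capacities $1,2,\dots,2^{h-1}$. So it contributed at least $q(a)(x(a)-1)$ to the sum of $x(F)$ over all charges, where $x(F)$ is evaluated just before the charge.

Each such $x(F)$ is below the threshold of its time, and each threshold value is used for at most $g_X$ charges. The sum is therefore at most $g_X(\Theta+\Theta/2+\cdots)\le2g_X\Theta$. Adding $q(T)\le2^R\le\Theta$ proves (a).

(b) There are at most $g_XR$ charges, so $\Theta\le2^{2R}$ throughout. A node takes part in a charge only while $x(a)<\Theta$. Hence $\nu(a)\le2Rq(a)$.

Suppose a dropped group has a leaf in $S$. Since the block sees only deletions, it had that leaf at each of its $R$ charges. All $R$ cuts therefore met $S$. If there are $d$ such groups, then

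$$dR\le\sum_{a\in S\cap T}\nu(a)\le2Rq(S).\qquad\square$$

The factor $R$ cancels in (b). This keeps $\log n$ out of the approximation ratio.

**Lemma 6.** *Building a block on $X$ and processing all its later deletions take $\tilde O(|X|P)$ time in total, provided $H=O(\log g)$.*

*Proof.* Let $T_i$ be the subtree spanned by the initial leaves of group $i$. Then $\sum_i|T_i|\le|X|P(H+1)$. For each $a\in T_i$, store a value $\mu_i(a)$ as follows.

- At a leaf, it is $x(a)$ if $a$ is still a leaf of $i$, and 0 otherwise. The leaf keeps a list of the remaining terminals of $i$ that use it.
- At an internal non-root node, it is the minimum of $x(a)$ and the sum of its children's values. We also store that sum.
- At the root, it is the sum of its children's values.

The value at the root is the least capacity of a cut for $i$. A minimum cut can be read off in time $O(|T_i|)$. Each group is charged at most $R$ times, so finding cuts and increasing counters cost $O(R\sum_i|T_i|)$.

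A deletion changes values along at most $P$ paths to the root. When $x(a)$ doubles, we update the path above $a$ in every $T_i$ that contains $a$. Each capacity doubles at most $2R$ times, so this costs $O(RH\sum_i|T_i|)$.

We test a group against $\Theta$ when its root value changes, and test all groups at the start and after each of the at most $R$ doublings of $\Theta$. Finally, $R=\tilde O(1)$, and all stored numbers are integers of $\tilde O(1)$ bits. □

### 4.3 Rounding

We use the rounding of Garg, Konjevod and Ravi [17], and include its proof.

**Lemma 7.** *From a block we can sample, in expected time $\tilde O(g_X)$, a subtree $S$ with $\mathbb E\,q(S)\le3g_X$. Each alive group has a leaf in $S$ with probability at least $1/(H+1)$.*

*Proof.* Set $y(\text{root})=1$. For a node $a$ with parent $a'$, set $y(a)=\min\{y(a'),x(a)/\Theta\}$. Going downwards, include each child $a$ of an included node $a'$ independently with probability $y(a)/y(a')$. Then $\Pr[a\in S]=y(a)$, and Lemma 5(a) bounds $\mathbb E\,q(S)$.

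Every cut of an alive group has capacity at least $\Theta$. By max-flow min-cut, there is a unit flow $\phi$ from the root to its leaves with $\phi(a)\le x(a)/\Theta$ at all non-root nodes. Flow does not increase along a downward path, so $\phi\le y$. Let

$$Y=\sum_{\text{leaves }\ell\in S}\phi(\ell)/y(\ell).$$

Then $\mathbb EY=1$. Two leaves $\ell,\ell'$ with lowest common ancestor $a$ are both included with probability $y(\ell)y(\ell')/y(a)$. Consequently,

$$\mathbb EY^2\le\sum_a\frac{\phi(a)^2}{y(a)}\le\sum_a\phi(a)=H+1.$$

Cauchy–Schwarz gives $\Pr[Y>0]\ge1/(H+1)$.

For the running time, each node keeps its children in $2R+1$ arrays, one per capacity. A child changes array when its capacity doubles, within the bound of Lemma 6. All children in an array have the same inclusion probability, so we can pass between selected ones by geometrically distributed jumps. This takes $\tilde O(1)$ expected time per included node. □

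### 4.4 Algorithm Design

Let $H=\lceil\frac12\log(g\log g)\rceil$ and $b=\lceil(ng)^{1/k}\rceil$. Each cell partitions its terminals among blocks $1,\dots,k$.

A cell *serves* a group if that group is alive in at least one of its blocks. The cell is *good* if at most $6kH2^H$ of the groups that meet it are unserved. It is *ready* if it is good and meets every nonempty group. Put

$$t=\lceil(H+1)\ln(4g)\rceil,\qquad \alpha=\frac{24k(12kt+1)g}{2^H}+12k^2H2^H.\tag{1}$$

Since $2^H=\Theta(\sqrt{g\log g})$, we have $\alpha=O(k^2\sqrt g\log^{3/2}g)$.

**Algorithm 2: LiveGST**

```
Update(i, v):
 1  for each cell containing v do
 2      if the update is a deletion then
 3          call Delete(i, v) on the block that holds it
 4      else
 5          j ← the least index such that (i, v) and the current
                terminals of blocks 1..j number at most b^j
 6          build a new block j on these terminals
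 7          empty blocks 1..j−1
 8  L ← the least scale that has a ready cell
 9  return αL
```

The index $j$ in line 5 exists because there are at most $ng\le b^k$ terminals.

### 4.5 Algorithm Analysis

#### 4.5.1 Approximation Ratio

**Lemma 8.** *If $\mathrm{OPT}\le L$, then some cell of scale $L$ is ready.*

*Proof.* By Lemma 2(a), an optimal tree $T^*$ is contained in a cell of scale $L$. This cell meets every nonempty group.

Suppose it leaves $d$ groups unserved, and choose $v_i\in K_i\cap V(T^*)$ for each. The terminal $(i,v_i)$ is in some block, and that block has dropped $i$. Lemma 3 gives a subtree $S$ with $q(S)\le H2^H$ that contains a leaf of $v_i$ for at least $d/3$ of these groups. By Lemma 5(b), each of the $k$ blocks accounts for at most $2q(S)$ of them. Thus $d\le6kH2^H$. □

**Lemma 9.** *If a cell of scale $L$ is ready, then $\mathrm{OPT}\le\alpha L$. A report of length at most $\alpha L$ can be found in expected time $\tilde O(g^2)$.*

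*Proof.* Sample $t$ independent subtrees from each nonempty block, and let $S$ be their union. By Lemma 7, a served group is missed with probability at most $e^{-t/(H+1)}\le1/(4g)$. Also $\mathbb E\,q(S)\le3ktg$. So, with probability at least $1/2$, all served groups are reached and $q(S)\le12ktg$. Repeat until this happens.

By Lemma 4, one terminal of each served group can be connected to the hub at total cost at most $\tau(12kt+1)g$. Every other nonempty group has a vertex in the cell, which we join to the hub at cost at most $2kL$. The two costs are bounded by $L$ times the two terms of (1).

An attempt samples $\tilde O(g)$ leaves in expectation. Each leaf lists at most $g$ groups, and scanning these lists finds the terminals that were reached. □

By Lemma 8, the scale in line 8 is less than $2\,\mathrm{OPT}$. By Lemma 9, the output lies between OPT and $2\alpha\,\mathrm{OPT}$.

#### 4.5.2 Time Complexity

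Building block $j$ of a cell costs $\tilde O(b^jP)$, including its later deletions (Lemma 6). If $j=1$, we assign this cost to the inserted terminal. If $j>1$, then by the choice of $j$, more than $b^{j-1}$ terminals are new or move up from lower blocks. We assign $\tilde O(bP)$ to each of them. A terminal moves up at most $k$ times, so the amortized cost per cell is $\tilde O(bP)$.

For each group that meets it, a cell keeps the group's terminals and the number of blocks in which the group is alive. Maintaining these fits within the same bound and determines whether the cell is good. For each scale, we keep the good cells in a heap keyed by the number of groups they meet. Line 8 inspects the tops of these heaps.

An update touches $\tilde O(n^{2/k})$ cells. Its amortized cost is therefore $\tilde O(n^{2/k}bP)=\tilde O((ng)^{5/k})$. We have proved the following.

**Theorem 1.** *For every integer $k\ge1$, the graph can be preprocessed in expected time $\tilde O(mn^{2/k})$ so that, with probability at least $1-1/n$, the following holds for all sequences of terminal updates. LiveGST has ratio $O(k^2\sqrt g\log^{3/2}g)$ and amortized update time $\tilde O((ng)^{5/k})$. A report takes expected time $\tilde O(g^2)$.*

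The square root is the cost of reaching the last few groups.

**Corollary 1.** *Let $12k/g\le\beta<1$. With the same preprocessing, success probability and time bounds, we can report a connected subgraph of weight $O(k^3\beta^{-1}\log^3g)\cdot\mathrm{OPT}$ that misses at most $\beta g$ nonempty groups.*

*Proof.* Use the largest $H$ with $6kH2^H\le\beta g$, and omit the unserved groups in Lemma 9. Only the first term of (1) remains, and $g/2^H<12k(H+1)/\beta$. □

## 5 LayerGST: GROUP UPDATES

### 5.1 Basic Idea

A group update pays for reading the whole group. We can then afford one price for each stage of a greedy algorithm. Each stage, or *layer*, reaches a constant fraction of the remaining groups. It stays valid until the number of updates is comparable to the number of groups it was built on.

### 5.2 Algorithm Design

In each cell $C$, divide the groups that meet $C$ into *classes* $h=0,\dots,k$, where class $h$ holds those with $n^{h/k}\le|K\cap C|<n^{(h+1)/k}$. Each class has its own sets $U_0\supseteq U_1\supseteq\cdots$, with $U_0$ the whole class.

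**Building Layer $j$.** Let $u_j=|U_j|$ at this moment.

1. If $u_j<48$, mark the layer *small* and stop. Its groups are joined directly to the hub.
2. Otherwise, take the largest $H$ with $24H2^H\le u_j$. Build one block of depth $H$ on all terminals of $U_j$ in the cell.
3. If more than $u_j/2$ groups are dropped, mark the layer *failed* and stop.
4. Otherwise, take the union $S$ of $2(H+1)$ samples from Lemma 7. Repeat until $S$ reaches at least $u_j/4$ groups and $q(S)\le24(H+1)u_j$.
5. Store the paths given by Lemma 4. Let $U_{j+1}$ be the groups not reached, and build layer $j+1$.

In step 4, each alive group is missed with probability at most $e^{-2}$. By Markov's inequality, an attempt succeeds with probability at least $1-2e^{-2}-1/4>0.4$.

**Updating.** In every cell that it meets, an inserted group joins all sets $U_j$ of its class, and a deleted group leaves them. Each layer counts the updates to its class since it was built. If an update brings some counts to at least $u_j/8$, we rebuild from the first such layer onward.

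A cell is now called good if none of its classes has a failed layer. Ready cells are defined and found as in Section 4. We output $c_0k^2\log^3(2g)\,L$ for the least scale $L$ with a ready cell, where $c_0$ is a sufficiently large constant.

### 5.3 Algorithm Analysis

**Theorem 2.** *With the preprocessing and success probability of Theorem 1, LayerGST has ratio $O(k^2\log^3g)$ under group updates. Inserting or deleting a group $K$ takes expected amortized time $\tilde O(|K|n^{5/k})$. A report takes time $\tilde O(g)$.*

*Proof.* Suppose $\mathrm{OPT}\le L$, and take a cell of scale $L$ that contains an optimal tree. If it had a failed layer, more than $u_j/2-u_j/8>6H2^H$ of that layer's dropped groups would still be present. Lemmas 3 and 5(b) allow at most $6H2^H$. So the cell is ready.

Now consider any ready cell and a layer that is not small. At least $u_j/8$ of the groups it reached are still present, and $7u_j/8\le|U_j|\le9u_j/8$. Hence $|U_{j+1}|\le\frac89|U_j|$, and a class has $O(\log g)$ layers.

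The choice of $H$ gives $u_j<48(H+1)2^H$. By Lemma 4, the layer's paths have total length $O(\tau Hu_j)=O(kL\log^2g)$. A small layer has $O(1)$ groups and costs $O(kL)$. Summing over layers and classes gives $O(k^2L\log^3g)$, using $\tilde O(g)$ paths. The ratio follows as in Section 4.5.1.

In a rebuild, each new layer has at most three quarters of the groups of the preceding one. By Lemma 6, rebuilding from layer $j$ of class $h$ costs $\tilde O((u_j+1)n^{(h+1)/k}P)$ in expectation. We share this cost among the at least $\max\{1,u_j/8\}$ updates counted by that layer.

An update is counted by $\tilde O(1)$ layers of a cell $C$, so it pays $\tilde O(|K\cap C|n^{1/k}P)$ there. Finally, $\sum_C|K\cap C|=\tilde O(|K|n^{2/k})$. □

## 6 LOWER BOUNDS

Both bounds apply to randomized structures with expected amortized time bounds. Each estimate need only be correct with probability $0.9$, on update sequences that are independent of the structure's random bits.

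### 6.1 Terminal Updates

In the problem $\mathrm{NN}(c)$, we are given $N$ points of $\{0,1\}^D$ and an integer $r\ge1$. Then $N$ queries arrive, and each must be answered before the next. The answer must be *near* if some point is within Hamming distance $r$ of the query. It must be *far* if all points are at distance more than $cr$. Each answer must be correct with probability at least $2/3$.

**Hypothesis 1.** *For every constant $c>1$ there is $\gamma>0$ such that $\mathrm{NN}(c)$ cannot be solved in expected total time $N^{1+\gamma}D^{O(1)}$.*

This is an amortized form of the usual belief that constant-factor near-neighbor search in high dimension needs polynomial overhead. Data-dependent hashing achieves $\gamma=1/(2c-1)+o(1)$ [4], which is optimal in a broad model of hashing-based structures [3]. The hypothesis is unproved for general algorithms. The reduction below is unconditional.

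**Theorem 3.** *For every $\delta\in(0,1/2)$ there is a constant $c$ such that the following holds for all $\epsilon>0$. Suppose a structure for terminal updates on unweighted stars has*

- *ratio $g^{1/2-\delta}\log^{O(1)}n$,*
- *preprocessing time $g^{O(1)}n^{1+\epsilon}$, and*
- *amortized update time $g^{O(1)}n^\epsilon$.*

*Then $\mathrm{NN}(c)$ can be solved in expected time $N^{1+\epsilon+o(1)}D^{O(1)}$. Under Hypothesis 1, no such structure exists for sufficiently small $\epsilon=\epsilon(\delta)>0$.*

*Proof.* Let $\mathrm{Ent}$ be the binary entropy function. Choose $\theta\in(0,1/2)$ so small that $\eta=2^{-3/\theta}$ satisfies

$$\mathrm{Ent}(\theta)+\log(1+\eta)\le\delta.$$

Put $c=\ln(1/\eta)/(2\eta)$, $\ell=\lceil\sqrt{\log N}\rceil$ and $s=2^\ell$. Then $s=N^{o(1)}$ and $\log N=s^{o(1)}$. We assume that $N$ is large.

*Hashing.* A *test* selects each coordinate independently with probability $p=\eta/r$, and maps a point to the parity of its selected bits. Two points at distance $d$ disagree on a test with probability

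$$\pi(d)=\tfrac12\big(1-(1-2p)^d\big).$$

If $d\le r$, then $\pi(d)\le\eta$. If $d>cr$, then $(1-\eta)/2\le\pi(d)\le1/2$. Draw independent functions $h_1,\dots,h_s:\{0,1\}^D\to\{0,1\}^\ell$, each consisting of $\ell$ independent tests.

*Instance.* The star has a center $o$ and one leaf for each data point. There is a group $\{o\}$, and a group $K_{j,\sigma}$ for each $1\le j\le s$ and $\sigma\in\{0,1\}^\ell$. The group $K_{j,\sigma}$ contains $o$, a private leaf of its own, and every data point $x$ such that $h_j(x)$ and $\sigma$ differ in at most $\theta\ell$ positions. Thus $g=s^2+1$ and $n=N+s^2+1$. We create these groups by at most $ng$ insertions.

For a query $y$, delete $o$ from the $s$ groups $K_{j,h_j(y)}$, read the estimate, and put $o$ back. When the estimate is read, OPT is the least number of leaves that together meet these $s$ groups.

*Near case.* Let $x$ be within distance $r$ of $y$. For each $j$, it is absent from $K_{j,h_j(y)}$ with probability at most $2^\ell\eta^{\theta\ell}=s^{-2}$. With probability at least $1-1/s$, it lies in all $s$ groups, and $\mathrm{OPT}=1$.

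*Far case.* Fix a data point $x$. Each value of $h_j(x)\oplus h_j(y)$ has probability at most $((1+\eta)/2)^\ell$. At most $2^{\mathrm{Ent}(\theta)\ell}$ values have Hamming weight at most $\theta\ell$. Therefore

$$\Pr[x\in K_{j,h_j(y)}]\le s^{\delta-1},$$

and these events are independent over $j$. By a Chernoff bound, $x$ lies in $6s^\delta$ or more of the $s$ groups with probability at most $2^{-6s^\delta}\le N^{-2}$. A private leaf lies in at most one. With probability at least $1-1/N$, we thus have $\mathrm{OPT}\ge s^{1-\delta}/6$.

The assumed ratio is $s^{1-2\delta+o(1)}$, which is less than $s^{1-\delta}/6$. The estimate therefore separates the two cases with probability $0.9-o(1)$.

We make $N^{1+o(1)}$ updates, each of amortized cost $N^{\epsilon+o(1)}$. Hashing takes $N^{1+o(1)}D$ time. □

For polynomially bounded weights, Theorem 1 meets the time bounds of Theorem 3 for every $\epsilon>0$, with ratio $g^{1/2+o(1)}$. Under Hypothesis 1, the exponent $1/2$ is therefore exact.

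### 6.2 Edge Updates

In the OuMv problem, a Boolean $s\times s$ matrix $M$ is preprocessed. Then $s$ pairs of Boolean vectors $(u,v)$ arrive online, and for each we must output the Boolean product $u^{\mathsf T}Mv$. The Online Matrix-Vector (OMv) conjecture implies that no bounded-error algorithm does this in total time $O(s^{3-\epsilon})$, even after polynomial preprocessing [23].

**Theorem 4.** *Assume the OMv conjecture, and fix $\epsilon>0$. No structure with polynomial preprocessing and ratio $(ng)^{O(1)}$ supports edge-weight changes in amortized time $O((ng)^{1/3-\epsilon})$. This holds for stars with polynomially bounded weights and fixed groups of size at most two.*

*Proof.* Take a center $o$ and leaves $a_1,\dots,a_s,b_1,\dots,b_s$. The groups are $\{o\}$ and the pairs $\{a_i,b_j\}$ with $M_{ij}=1$. Let $\alpha$ be the ratio.

Given $(u,v)$, assign weight $\lceil2s\alpha\rceil+1$ to each edge $oa_i$ with $u_i=1$ and each edge $ob_j$ with $v_j=1$. Assign weight 1 to the other edges. If $u^{\mathsf T}Mv=0$, the light edges form a GST, so $\mathrm{OPT}\le2s$. Otherwise, some group needs a heavy edge, so $\mathrm{OPT}>2s\alpha$.

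The estimate thus determines the product. Taking the majority over $O(\log s)$ copies makes all $s$ answers correct with high probability. Since $ng=O(s^3)$, the $O(s^2)$ updates to all copies take $O(s^{3-3\epsilon}\log s)$ expected time, a contradiction. □

## 7 RELATED WORK

### 7.1 Static Approximation Algorithms

Star-based approximation goes back to Helvig, Robins and Zelikovsky [22] and the earlier work cited there. Yang et al. [28] made depth two practical. Garg, Konjevod and Ravi [17] gave the first polylogarithmic ratio. Hajiaghayi and Yun [20] obtained $O(\log n\log g)$, and Belgi and Nutov [8] obtained $O(\log^2g)$. *We do not improve these static ratios.* Our results concern the cost of following a changing query.

### 7.2 Dynamic Algorithms

Łącki et al. [26] maintain Steiner trees under terminal updates, and Giliberti et al. [18] study edge updates. Neither setting involves a choice among the members of a group.

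For set cover, Gupta et al. [19] obtain a logarithmic ratio under element updates, which are group updates on a star. Theorem 2 is a counterpart for arbitrary graphs. Abboud et al. [1] use set containment to show, under the Strong Exponential Time Hypothesis, that subpolynomial ratios need update time almost linear in the group size. Theorem 3 also uses containment, but *it locates the exact exponent at which fast updates become possible*. Banihashem et al. [6] give a dynamic bicriteria algorithm for submodular cover, with a trade-off of the same shape as Corollary 1 and without connection costs.

A recent preprint [29] maintains directed Steiner trees with a ratio sublinear in the number of terminals, and proves conditional time lower bounds. In the standard reduction from GSTP, our terminal updates become arc updates. General arc updates can encode dynamic reachability, which needs polynomial update time under OMv [23]. *To our knowledge, Theorem 1 is the first sublinear approximation for GSTP whose update time can be polylogarithmic regardless of the group sizes.*

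### 7.3 Sources of the Techniques

The index combines sparse covers [5], the random partitions of Călinescu, Karloff and Rabani [12], and the telescoping analysis of Mendel and Naor [27]. Giving a vertex several leaves follows multi-embeddings [7] and clan embeddings [15].

Raising capacities on a minimum cut is the online method of Alon et al. [2]. The rising threshold follows Garg and Könemann [16], and multiplicative weights were used for partially dynamic linear programs in [11]. The division into blocks is the method of Bentley and Saxe [9]. The lazily rebuilt layers resemble those of [10], and the parity tests are from [25].

A square-root balance between shared and individual service also appears in universal set cover [24] and streaming set cover [14]. *Our main algorithmic step is Lemma 5*, which gives a certificate of this balance for trees that survives deletions and adds across blocks.

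## 8 CONCLUSION

On a fixed graph, GSTP can be maintained under fast terminal updates with ratio $g^{1/2+o(1)}$. A smaller exponent would refute Hypothesis 1. Whole-group updates admit a polylogarithmic ratio, while edge updates admit no polynomial ratio at comparable speed under OMv.

Several limitations remain. Our time bounds are amortized, and our lower bounds are conditional. The constants are large, and we have not implemented the algorithms. Two questions seem the most useful next: (i) whether group updates admit the static ratio $O(\log^2g)$ at the same speed; and (ii) what ratio is possible under edge updates in time $g^{O(1)}n^{o(1)}$, a regime that Theorem 4 does not exclude.

## REFERENCES

[1] A. Abboud, R. Addanki, F. Grandoni, D. Panigrahi, and B. Saha. 2019. Dynamic set cover: improved algorithms and lower bounds. In *STOC*.

[2] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. 2006. A general approach to online network optimization problems. *ACM Trans. Algorithms* 2, 4.

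[3] A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. 2017. Optimal hashing-based time-space trade-offs for approximate near neighbors. In *SODA*.

[4] A. Andoni and I. Razenshteyn. 2015. Optimal data-dependent hashing for approximate near neighbors. In *STOC*.

[5] B. Awerbuch and D. Peleg. 1990. Sparse partitions. In *FOCS*.

[6] K. Banihashem, S. Goudarzi, M. Hajiaghayi, P. Jabbarzade, and M. Monemizadeh. 2024. A dynamic algorithm for weighted submodular cover problem. In *ICML*.

[7] Y. Bartal and M. Mendel. 2004. Multi-embedding of metric spaces. arXiv:cs/0408003.

[8] A. Belgi and Z. Nutov. 2026. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745.

[9] J. L. Bentley and J. B. Saxe. 1980. Decomposable searching problems I: static-to-dynamic transformation. *J. Algorithms* 1, 4.

[10] S. Bhattacharya, M. Costa, S. Lattanzi, and N. Parotsidis. 2023. Fully dynamic k-clustering in Õ(k) update time. In *NeurIPS*.

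[11] S. Bhattacharya, P. Kiss, and T. Saranurak. 2023. Dynamic algorithms for packing-covering LPs via multiplicative weight updates. In *SODA*.

[12] G. Călinescu, H. Karloff, and Y. Rabani. 2001. Approximation algorithms for the 0-extension problem. In *SODA*.

[13] E. Cohen. 2014. All-distances sketches, revisited: HIP estimators for massive graphs analysis. In *PODS*.

[14] Y. Emek and A. Rosén. 2014. Semi-streaming set cover. In *ICALP*.

[15] A. Filtser and H. Le. 2021. Clan embeddings into trees, and low treewidth graphs. In *STOC*. arXiv:2101.01146.

[16] N. Garg and J. Könemann. 2007. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM J. Comput.* 37, 2.

[17] N. Garg, G. Konjevod, and R. Ravi. 2000. A polylogarithmic approximation algorithm for the group Steiner tree problem. *J. Algorithms* 37, 1.

[18] J. Giliberti, M. Hajiaghayi, M. Mahdavi, and X. Yang. 2026. Dynamic Steiner tree under edge updates. arXiv:2611.04506.

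[19] A. Gupta, R. Krishnaswamy, A. Kumar, and D. Panigrahi. 2017. Online and dynamic algorithms for set cover. In *STOC*.

[20] M. Hajiaghayi and C. Yun. 2026. Tight approximation bounds for group Steiner tree and directed Steiner tree. arXiv:2612.22610.

[21] E. Halperin and R. Krauthgamer. 2003. Polylogarithmic inapproximability. In *STOC*.

[22] C. S. Helvig, G. Robins, and A. Zelikovsky. 2001. An improved approximation scheme for the group Steiner problem. *Networks* 37, 1.

[23] M. Henzinger, S. Krinninger, D. Nanongkai, and T. Saranurak. 2015. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. In *STOC*.

[24] L. Jia, G. Lin, G. Noubir, R. Rajaraman, and R. Sundaram. 2005. Universal approximations for TSP, Steiner tree, and set cover. In *STOC*.

[25] E. Kushilevitz, R. Ostrovsky, and Y. Rabani. 2000. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM J. Comput.* 30, 2.

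[26] J. Łącki, J. Oćwieja, M. Pilipczuk, P. Sankowski, and A. Zych. 2015. The power of dynamic distance oracles: efficient dynamic algorithms for the Steiner tree. In *STOC*. arXiv:1308.3336.

[27] M. Mendel and A. Naor. 2007. Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.* 9, 2.

[28] Y. Yang, S. Chen, Z. He, and G. Cheng. 2026. A practical sublinear approximation for group Steiner tree. *PVLDB* 19, 10, 2630–2642.

[29] *Fully-dynamic directed Steiner tree and strongly connected Steiner subgraph.* Preprint, arXiv:2612.51158.
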